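\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Convergence Rate of Penalized Likelihood\\
in Exponential Family Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise exponential family graphical models describe the dependence among $p$ variables by a single symmetric matrix. When this matrix has $s$ nonzero entries, a theorem of Chen, Bhadra and Chakraborty says that the $\ell_1$-penalized maximum likelihood estimator recovers it from $n$ observations at the rate $\sqrt{s\log p/n}$. The obstacle in such results is to show that an \emph{intractable} log normalizing constant grows quadratically near the truth, uniformly in the dimension. Earlier arguments control the Hessian on a neighborhood, or sum a series involving moments of all orders. We show that neither is needed. The exponential function lies above its cubic Taylor polynomial on the whole real line, so the second and third moments at the true parameter give the required growth with no remainder to estimate. The entire proof then takes about a page, has explicit constants, and uses fewer assumptions than the original. The penalty must be measured against the averaged log-likelihood, and we show by example that this normalization is necessary.
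\end{abstract}

\section{Introduction}
Sparse graphical models can be fitted by adding an $\ell_1$ penalty to the negative log-likelihood. In the Gaussian case the normalizing constant is a determinant, and \citet{rothman2008} obtain the Frobenius norm rate from an explicit formula for its Hessian. For other exponential families there is no such formula, and curvature has to be found in another way. For example, \citet{yuan2013}, working in the framework of \citet{negahban2012}, assume a restricted lower bound on the Hessian at every point of a ball around the truth. Arguments based on self-concordance \citep{bach2010,ostrovskii2021} also use derivatives away from the truth. \citet{kakade2010} work at the true parameter alone, but they bound the standardized moments or cumulants of every order and must control the convergence of the resulting series. More recently, \citet[Theorem~9]{chen2026}, henceforth CBC, give the rate $\sqrt{s\log p/n}$ for pairwise models under curvature conditions that involve only the Hessian and its derivative at the truth. Their proof expands the log normalizing constant with an integral remainder, expands the Hessian again in the variable $\theta\otimes\theta$, and compares eigenvalues by Weyl's inequality. The remainder of the second expansion is handled by analyticity. This controls it for each fixed model, but does not by itself give a bound that is uniform as $p$ grows.

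This article gives a short proof of that theorem in which no remainder appears. A ratio of normalizing constants is the expectation of an exponential, and
\begin{equation}\label{eq:cubic}
e^y\ \ge\ 1+y+y^2/2+y^3/6\qquad\text{for every } y\in\mathbb{R},
\end{equation}
because the difference equals $e^\zeta y^4/24$ for some $\zeta$. Taking expectations in \eqref{eq:cubic} replaces the whole curvature analysis. There is no matrix perturbation, no infinite series and no cone of restricted directions. The inequality itself is classical, and \citet{leisink2001} use it to sharpen the mean field lower bound on the partition function of a Boltzmann machine. Our contribution is the observation that, applied at the true parameter, it supplies the one difficult step of the rate theorem. The other steps are standard in the theory of the lasso, and we prove them in full. The results of CBC on posterior contraction and on Boltzmann machines are separate from this theorem and are not considered here.

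Section~\ref{sec:prelim} introduces the model and the estimator. The lower bound on the normalizing constant is proved in Section~\ref{sec:cubic}. Section~\ref{sec:theory} states the theorem and compares it with that of CBC, and Section~\ref{sec:conc} concludes. The complete proof consists of Proposition~\ref{prop:cubic} and Supplementary Section~\ref{sec:proof_main}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Pairwise exponential family graphical models}
For $x=(x_1,\ldots,x_p)$, let $T(x)$ be the symmetric $p\times p$ matrix with the node statistics $T_j(x_j)$ on its diagonal and the edge statistics $T_{jk}(x_j,x_k)$ elsewhere. Write $\ip{U}{V}=\sum_{j,k}U_{jk}V_{jk}$. A pairwise exponential family graphical model (PEGM) has density
\[
p_\theta(x)=\exp\{\ip{\theta}{T(x)}\}/z(\theta)
\]
with respect to a product measure. The parameter ranges over the set $\Theta$ of symmetric matrices for which $A(\theta)=\log z(\theta)$ is finite. The true value $\theta_0$ is an interior point of $\Theta$, so $T(X)$ has moments of all orders. All probabilities and expectations are taken under $\theta_0$. Put $\mu_0=\E T(X)$ and $Y=T(X)-\mu_0$. Since $z(\theta_0+\Delta)/z(\theta_0)=\E e^{\ip{\Delta}{T(X)}}$, we have
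\begin{equation}\label{eq:D}
D(\Delta):=A(\theta_0+\Delta)-A(\theta_0)-\ip{\Delta}{\mu_0}=\log\E e^{\ip{\Delta}{Y}}.
\end{equation}

\begin{example}[Gaussian]\label{ex:ggm}
Take $T(x)=-xx^\T/2$ and the base measure $\exp(-x^\T x)\,dx$. Then $p_\theta$ is the centered normal law with covariance $\Sigma_\theta=(2I+\theta)^{-1}$, and $A(\theta)=-\frac12\log\det(2I+\theta)$ up to a constant. For symmetric $u$, differentiating $A$ gives $\E\ip{u}{Y}^2=\frac12\tr\{(\Sigma_{\theta_0}u)^2\}$ and $\E\ip{u}{Y}^3=-\tr\{(\Sigma_{\theta_0}u)^3\}$.
\end{example}

\subsection{Penalized maximum likelihood}
Let $X_{1\bullet},\ldots,X_{n\bullet}$ be independent draws from $p_{\theta_0}$, with log-likelihood $\ell(\theta)$, and set $\bar Y=n^{-1}\sum_iT(X_{i\bullet})-\mu_0$. With $\norm{\theta}_1=\sum_{j,k}|\theta_{jk}|$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta_\lambda\in\argmin_{\theta\in\Theta}Q(\theta),\qquad
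Q(\theta)=-\frac{\ell(\theta)}{n}+\lambda\norm{\theta}_1
=A(\theta)-\ip{\theta}{\mu_0+\bar Y}+\lambda\norm{\theta}_1 .
\end{equation}
The criterion printed in CBC omits the factor $1/n$. Their proof, however, bounds the sufficient statistics as sample averages, and their choice $\lambda\asymp\sqrt{\log p/n}$ is the one appropriate to \eqref{eq:est}. Proposition~\ref{prop:small} shows that the factor cannot be left out.

\section{A Cubic Lower Bound on $z(\theta)$}\label{sec:cubic}
By \eqref{eq:D}, along any ray from $\theta_0$ the function $D$ is the cumulant generating function of one real random variable. The following scalar bound is therefore all that we need.

\begin{proposition}\label{prop:cubic}
Let $W$ have mean $0$, variance $1$ and finite third moment $\E W^3\ge -K$, where $K\ge1$. Then
\[
\log\E e^{tW}\ \ge\ \tfrac14\,t\min\{t,1/K\}\qquad\text{for all } t\ge0 .
\]
\end{proposition}
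\begin{proof}
Let $t\le 1/K$. By \eqref{eq:cubic}, and since $\log(1+y)\ge 3y/4$ on $[0,1/3]$,
\[
\log \E e^{tW}\ge\log(1+t^2/2-Kt^3/6)\ge\log(1+t^2/3)\ge t^2/4 .
\]
For $t>1/K$, Jensen's inequality gives $\log\E e^{tW}\ge Kt\log\E e^{W/K}\ge t/(4K)$.
\end{proof}

\begin{rem}
The closest earlier result is Theorem~3.4 of \citet{kakade2010}, whose moment version also starts from \eqref{eq:D}. It assumes $|\E W^k|\le k!\,\alpha^{k-2}/2$ for all $k\ge3$, and bounds $D$ from both sides. A convergence rate needs only the lower bound, and for this the case $k=3$ is enough. The terms of order four and higher need not be estimated, since their sum is nonnegative.
\end{rem}

\begin{rem}
The step from small to large $t$ is the usual localization by convexity \citep{vandegeer2007,rothman2008}. A similar minorant, quadratic and then linear with a break point set by second and third moments, is used for quantile regression by \citet{belloni2011}.
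\end{rem}

\section{Theoretical Properties}\label{sec:theory}
Let $\mathbf S=\{(j,k):\theta_{0,jk}\ne0\}$, $s=|\mathbf S|$ and $r_n=\sqrt{s\log p/n}$. We take $p\ge2$ and $s\ge1$, so that $r_n>0$. The Frobenius and spectral norms are denoted by $\norm{\cdot}_F$ and $\norm{\cdot}_2$. The model may change with $n$, but the constants in the following assumptions do not.

\begin{assumption}[Dimension]\label{ass:dim}
$s\log p=o(n)$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
There are $\beta>0$ and $K\ge1$ such that, for every symmetric $u$,
\[
\E\ip{u}{Y}^2\ge\beta\norm{u}_F^2,\qquad
\big|\E\ip{u}{Y}^3\big|\le K\big\{\E\ip{u}{Y}^2\big\}^{3/2}.
\]
\end{assumption}

\begin{assumption}[Bounded moments]\label{ass:mom}
There is $\kappa>0$ such that $\log\E e^{aY_{jk}}\le\kappa a^2/2$ for all $j,k$ and $|a|<1$.
\end{assumption}

Assumption~\ref{ass:reg} bounds the variance and the skewness of linear combinations of the sufficient statistics, at $\theta_0$ only. In Example~\ref{ex:ggm} it holds with $\beta=\lambda_{\min}(\Sigma_{\theta_0})^2/2$ and $K=2^{3/2}$. Assumption~\ref{ass:mom} concerns one entry at a time. All three follow from the assumptions of CBC, as we verify in Proposition~\ref{prop:compare}. Our main result is the following, and it is proved in Supplementary Section~\ref{sec:proof_main}.

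\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:mom} hold, put $\rho=1/(K\sqrt\beta)$, and let $2\sqrt{\kappa\log p/n}\le\lambda<\kappa$. For every $x>0$, with probability at least $1-1/(2x\log p)$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:finite}
\min\big\{\norm{\hat\theta_\lambda-\theta_0}_F,\ \rho\big\}\le\frac{4\lambda}{\beta}\,(2\sqrt s+x).
\end{equation}
If, in addition, Assumption~\ref{ass:dim} holds and $\lambda\le c\sqrt{\log p/n}$ for a constant $c$, then as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\norm{\hat\theta_\lambda-\theta_0}_F=O_{\PP}(r_n)$, and $\PP\big[\norm{\hat\theta_\lambda-\theta_0}_F^2>Mr_n\big]\to0$ for every $M>0$;
\item[(b)] if $p\to\infty$, then $\PP\big[\norm{\hat\theta_\lambda-\theta_0}_F>Mr_n\big]\to0$ for $M=12c/\beta$.
\end{enumerate}
\end{theorem}

Part (a) contains the conclusion as CBC state it. Part (b) is the sharper conclusion, without the square, at which their proof ends.

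We next compare the hypotheses. Assumptions~6--8 of CBC include the following three conditions.
\begin{enumerate}
\item[(i)] $s\log p=o(n)$.
\item[(ii)] Writing $\nabla^2A(\theta)=G(\theta\otimes\theta)$ and $\xi_0=\theta_0\otimes\theta_0$, one has $\lambda_{\min}[G(\xi_0)]\ge\beta$ and $\norm{\theta_0}_2\le\bar\beta$. Moreover $J(H)=D_{\xi_0^\T}\{\tr(HG(\xi))\}$, the linear term in their expansion of $G(\xi_0+H)$, satisfies $\norm{J(H)}_2\asymp\norm{H}_2$ whenever $\norm{H}_2\to0$.
\item[(iii)] The second derivative of $a\mapsto\log\E e^{aT(X)_{jk}}$ on $(-1,1)$ is at most $\kappa_4$ if $j=k$, and at most $\kappa_5$ if $j\ne k$.
\end{enumerate}

\begin{proposition}\label{prop:compare}
Conditions (i)--(iii) imply Assumptions~\ref{ass:dim}--\ref{ass:mom}.
\end{proposition}

This amounts to a change of notation, which is carried out in Supplementary Section~\ref{sec:proof_compare}. The other conditions of CBC, in particular the logarithmic sparsity $s=O(\log p)$, are not needed.

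Like the proof in CBC, Theorem~\ref{thm:main} takes $\lambda$ to be a sufficiently large multiple of $\sqrt{\log p/n}$. Both this and the normalization in \eqref{eq:est} are forced by the next result, proved in Supplementary Section~\ref{sec:proof_small}.

\begin{proposition}\label{prop:small}
In Example~\ref{ex:ggm} let $p=n^2$ and $\theta_0=\mathrm{diag}(1,0,\ldots,0)$. Then Assumptions~\ref{ass:dim}--\ref{ass:mom} hold, but $\PP[\norm{\hat\theta_\lambda-\theta_0}_F>1]\to1$ whenever $0<\lambda\le\frac1{10}\sqrt{\log p/n}$.
\end{proposition}

In particular, minimizing $-\ell(\theta)+c\sqrt{\log p/n}\,\norm{\theta}_1$ is inconsistent here for every fixed $c>0$, because it corresponds to $\lambda=(c/n)\sqrt{\log p/n}$ in \eqref{eq:est}.

\section{Conclusions and Future Works}\label{sec:conc}
The curvature needed for the rate of the penalized likelihood estimator can be read off from two moments at the true parameter. The proof does not use the pairwise structure, so it applies to any exponential family once $p^2$ is replaced by the number of sufficient statistics. Two questions remain. First, Assumption~\ref{ass:mom}, like condition (iii), excludes the Poisson graphical model, since $\E e^{aX_jX_k}=\infty$ for independent Poisson variables and $a>0$. Proposition~\ref{prop:cubic} needs no exponential moments and may be useful there. Second, the theorem concerns the exact criterion $Q$. It would be of interest to have an equally short analysis when $z(\theta)$ is replaced by the importance sampling estimate of CBC.

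\begin{thebibliography}{99}
\small
\bibitem[Bach(2010)]{bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Belloni and Chernozhukov(2011)]{belloni2011}
A.~Belloni and V.~Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics}, 39:82--130, 2011.

\bibitem[B\"uhlmann and van~de Geer(2011)]{buhlmann2011}
P.~B\"uhlmann and S.~van~de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.~Chen, A.~Bhadra, and A.~Chakraborty. Likelihood-based inference in fully and partially observed exponential family graphical models with intractable normalizing constants. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2404.17763.

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

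\bibitem[Kakade et~al.(2010)]{kakade2010}
S.~M. Kakade, O.~Shamir, K.~Sridharan, and A.~Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. In \emph{AISTATS}, 2010. Numbering as in arXiv:0911.0054.

\bibitem[Leisink and Kappen(2001)]{leisink2001}
M.~A.~R. Leisink and H.~J. Kappen. A tighter bound for graphical models. \emph{Neural Computation}, 13:2149--2171, 2001.

\bibitem[Negahban et~al.(2012)]{negahban2012}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27:538--557, 2012.

\bibitem[Ostrovskii and Bach(2021)]{ostrovskii2021}
D.~M. Ostrovskii and F.~Bach. Finite-sample analysis of $M$-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15:326--391, 2021.

\bibitem[Rothman et~al.(2008)]{rothman2008}
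A.~J. Rothman, P.~J. Bickel, E.~Levina, and J.~Zhu. Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics}, 2:494--515, 2008.

\bibitem[van~de Geer(2007)]{vandegeer2007}
S.~A. van~de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes--Monograph Series}, 55:121--134, 2007.

\bibitem[Yuan et~al.(2013)]{yuan2013}
X.-T. Yuan, P.~Li, and T.~Zhang. Learning pairwise graphical models with nonlinear sufficient statistics. arXiv:1311.5479, 2013.
\end{thebibliography}

\clearpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}
We use the basic inequality of lasso theory \citep[Chapter~6]{buhlmann2011}, and measure the noise by its excess over the threshold, as in the analysis of soft thresholding \citep{donoho1994}. Put
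\[
\Delta=\hat\theta_\lambda-\theta_0,\qquad R=\sum_{j,k}\big(|\bar Y_{jk}|-\lambda\big)_+ .
\]
We may suppose $\Delta\ne0$. The inequality $Q(\hat\theta_\lambda)\le Q(\theta_0)$ reads
\[
D(\Delta)\le\sum_{j,k}\big\{\Delta_{jk}\bar Y_{jk}+\lambda|\theta_{0,jk}|-\lambda|\theta_{0,jk}+\Delta_{jk}|\big\}.
\]
Each summand is at most $|\Delta_{jk}|(|\bar Y_{jk}|-\lambda)$, plus $2\lambda|\Delta_{jk}|$ if $(j,k)\in\mathbf S$. Hence $D(\Delta)\le\norm{\Delta}_F(R+2\lambda\sqrt s)$.

On the other hand, fix a symmetric $u\ne0$ and let $\sigma^2=\E\ip{u}{Y}^2\ge\beta\norm{u}_F^2$. By \eqref{eq:D} and Proposition~\ref{prop:cubic}, with $W=\ip{u}{Y}/\sigma$ and $t=\sigma$,
\[
D(u)\ge\tfrac14\,\sigma\min\{\sigma,1/K\}\ge\tfrac{\beta}{4}\norm{u}_F\min\{\norm{u}_F,\rho\}.
\]
Comparing the two bounds at $u=\Delta$ gives
\begin{equation}\label{eq:det}
\min\{\norm{\Delta}_F,\rho\}\le\frac4\beta\,(2\lambda\sqrt s+R).
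\end{equation}

To bound $R$, let $a=\lambda/\kappa<1$. From $y_+\le e^{nay}/(na)$, $e^{|y|}\le e^y+e^{-y}$, independence and Assumption~\ref{ass:mom},
\[
\E R\le\frac{2p^2}{na}\,e^{n\kappa a^2/2-na\lambda}
=\frac{2\kappa}{n\lambda}\,p^2e^{-n\lambda^2/(2\kappa)}\le\frac{\lambda}{2\log p},
\]
where the last step uses $n\lambda^2\ge4\kappa\log p$ twice. By Markov's inequality $\PP[R>x\lambda]\le1/(2x\log p)$, and \eqref{eq:finite} follows from \eqref{eq:det}.

Under the additional hypotheses, the right side of \eqref{eq:finite} is at most $4c(2+x)r_n/\beta$. For fixed $x$ this is eventually smaller than $\rho$, and it then bounds $\norm{\Delta}_F$ itself. Taking $x=1$ gives (b). Taking $x$ large gives $\norm{\Delta}_F=O_{\PP}(r_n)$, so $\norm{\Delta}_F^2/r_n\to0$ in probability, which is (a). \qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{sec:proof_compare}
Condition (i) is Assumption~\ref{ass:dim}. The function $a\mapsto\log\E e^{aY_{jk}}$ and its derivative vanish at $0$, so integrating (iii) twice gives Assumption~\ref{ass:mom} with $\kappa=\max(\kappa_4,\kappa_5)$.

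The second and third derivatives of $t\mapsto A(\theta_0+tu)$ at $0$ are $\E\ip{u}{Y}^2$ and $\E\ip{u}{Y}^3$. The variance bound in Assumption~\ref{ass:reg} is thus contained in (ii). Let $L$ be the derivative of $G$ at $\xi_0$, that is, the linear term of $G(\xi_0+H)$. By (ii) and linearity, there is a constant $C$, not depending on $n$, such that
\begin{equation}\label{eq:L}
\norm{L(H)}_2\le C\norm{H}_2\qquad\text{for all }H.
\end{equation}
With $v=\mathrm{vec}(u)$, the chain rule gives
\[
\big|\E\ip{u}{Y}^3\big|=\big|v^\T L(\theta_0\otimes u+u\otimes\theta_0)\,v\big|\le2C\bar\beta\norm{u}_F^3 .
\]
So Assumption~\ref{ass:reg} holds with $K=\max\{1,2C\bar\beta\beta^{-3/2}\}$. \qed

\begin{rem}
We have taken $J=L$, which is how CBC use $J$ in their proof. One could instead follow their definitions to the letter. Then $J(H)$ is the entrywise gradient of $\xi\mapsto\tr(HG(\xi))$, so that $J$ is the adjoint $L^*$ up to transposes, and $\asymp$ means equality up to a constant factor $C$. This reading also gives \eqref{eq:L}. Indeed, $U=L^*/C$ then maps the unit ball of $\norm{\cdot}_2$ onto itself, and so preserves the uniform distribution on it. The covariance of that distribution is a multiple of the identity, because the ball is invariant under permutations and sign changes of rows and of columns. Hence $UU^*$ is the identity, and $L/C=U^{-1}$ also preserves $\norm{\cdot}_2$.
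\end{rem}

\subsection{Proof of Proposition~\ref{prop:small}}\label{sec:proof_small}
Here $s=1$ and $\Sigma_{\theta_0}=\mathrm{diag}(1/3,1/2,\ldots,1/2)$. Assumption~\ref{ass:dim} is clear, and Assumption~\ref{ass:reg} holds with $\beta=1/18$ and $K=2^{3/2}$. If $\norm{\theta-\theta_0}_F\le1$, then $\norm{\Sigma_\theta}_2\le1$, so the second derivative of $A$ at $\theta$ in any unit direction is at most $1/2$. This gives condition (iii), and Assumption~\ref{ass:mom} with $\kappa=1/2$.

Let $V=n^{-1}\sum_iX_{i\bullet}X_{i\bullet}^\T$. The criterion $Q$ tends to infinity both at the boundary of $\Theta$ and as $\norm{\theta}_F\to\infty$, so it has a minimizer. Write $\hat\Sigma=\Sigma_{\hat\theta_\lambda}$. The first order condition gives $|\hat\Sigma_{jk}-V_{jk}|\le2\lambda$ for all $j,k$.

Given the first coordinates of the observations, $V_{12},\ldots,V_{1p}$ are independent centered normal variables with variance $V_{11}/(2n)$. With probability tending to one, $V_{11}\ge1/4$. On that event each of them exceeds $2\lambda+n^{-1/2}$ with conditional probability at least
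\[
1-\Phi\big\{\sqrt8\,\big(\tfrac15\sqrt{\log p}+1\big)\big\}=p^{-4/25+o(1)},
\]
where $\Phi$ is the standard normal distribution function. By Chebyshev's inequality, at least $p^{3/4}=n^{3/2}$ of them do so, with probability tending to one. In that case $\norm{\hat\Sigma-\Sigma_{\theta_0}}_F^2\ge\sqrt n$. But $\norm{\hat\theta_\lambda-\theta_0}_F\le1$ would imply
\[
\norm{\hat\Sigma-\Sigma_{\theta_0}}_F=\norm{\hat\Sigma(\theta_0-\hat\theta_\lambda)\Sigma_{\theta_0}}_F\le1/2,
\]
a contradiction. \qed

\begin{rem}
This example also satisfies \eqref{eq:L}, the form in which CBC use their derivative condition. Near $\theta_0$, the matrix $\theta$ is the upper left $p\times p$ block of $\xi=\theta\otimes\theta$ divided by $\sqrt{\xi_{11}}$. In the spectral norm, the derivative of this map at $\xi_0$ has norm at most $3/2$, and that of $\theta\mapsto\nabla^2A(\theta)=\frac12\Sigma_\theta\otimes\Sigma_\theta$ at $\theta_0$ has norm at most $1/8$.
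\end{rem}

\end{document}
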